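# Lower bounds and accelerating regularizers for gap function descent in variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider descent on regularized gap functions for the variational inequality problem defined by a strongly monotone Lipschitz map on $R^n$ with condition number $\kappa$. With the usual quadratic regularizer, each digit of accuracy costs order $\kappa^2$ steps in the worst case. We allow any strongly convex, translation invariant regularizer whose quadratic upper bound is $Q$ times its quadratic modulus of convexity. For $Q\le\kappa^2/16$ and feasible sets of positive even dimension, we show that order $\kappa^2/Q$ steps are needed, whatever the step sizes. We then construct nonsmooth regularizers that attain this bound with a slightly nonmonotone line search. They do so on polyhedra for $Q\le\kappa^{1/2}$, and on all closed convex sets, up to a power of $\log Q$, for $Q\le\kappa^{1/9}$. The exponent $2$ is thereby lowered to $3/2$ and to less than $1.9$, respectively. The constants depend on $n$ and, for polyhedra, on the number of inequalities. For boxes, a restarted method has constant $O(n^3)$.

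**Keywords** Variational inequality problem · Regularized gap function · Descent method · Lower bound · Iteration complexity

**Mathematics Subject Classification** 90C33 · 65K15 · 90C60

## 1 Introduction

Let $P\subset R^n$ be nonempty, closed and convex. Given $0<\lambda\le L$, let $\mathcal M(\lambda,L)$ be the class of maps $F:R^n\to R^n$, differentiable or not, that are strongly monotone with modulus $\lambda$ and Lipschitz with modulus $L$. Put $\kappa:=L/\lambda$. For such a map, the problem VIP$(F,P)$ asks for the unique $x^*\in P$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in P.$$

We call $\psi:R^n\to[0,\infty)$ a *regularizer of distortion at most $Q$* if, for some $\mu>0$ and $\gamma=Q\mu$,
$$\psi-\frac\mu2\|\cdot\|^2\ \text{ is convex}\qquad\text{and}\qquad\psi\le\frac\gamma2\|\cdot\|^2. \tag{1}$$
Its regularized gap function is
$$f(\tau):=\max_{x\in P}\{\langle F(\tau),\tau-x\rangle-\psi(x-\tau)\},\quad\tau\in P. \tag{2}$$
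Let $\pi(\tau)$ be the maximizer and let $\omega(\tau):=\pi(\tau)-\tau$. The associated descent methods have the form
$$\tau_{k+1}=\tau_k+t_k\,\omega(\tau_k). \tag{3}$$

The case $Q=1$ is Fukushima's function $f_\gamma$ [4]. General regularizers were studied by Wu et al. [15] and by Huang and Ng [5]. Ng and Tan [12] removed the smoothness assumption on $F$. Their Theorem 3 gives the error bound
$$\min\Big\{\frac{\sqrt\lambda}2,\frac{\lambda}{\sqrt{2\gamma}}\Big\}\|\tau-x^*\|\le\sqrt{f(\tau)} \tag{4}$$
for every $\psi$ as above. Their Theorem 4 shows that (3) converges under a rule of Armijo type when $Q=1$. Since (4) leaves the regularizer almost free, we ask how much faster (3) can be made by choosing it well.

Linear convergence of derivative-free descent methods has since been proved by Li et al. [9] for D-gap functions, and by Alshahrani [1] for variable quadratic metrics with a nonmonotone search. The ratio in [1] is at best $\sqrt{1-\kappa^{-2}}$, which is that of the classical projection method (cf. [3]). For saddle problems, Lee et al. [7] showed that simultaneous gradient steps of constant size need order $\kappa^2$ iterations, while $O(\kappa^{3/2})$ alternating steps suffice. Shugart and Altschuler [13] reached $O(\kappa)$ with negative steps. Both improvements treat the two blocks of variables differently, so they are not of the form (3). We know of no earlier bound of order below $\kappa^2$ for (3) on $\mathcal M(\lambda,L)$.

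We show that a regularizer of distortion $Q\le\kappa^2/16$ can save at most a factor of order $Q$ in the worst case. In each fixed dimension, and in the ranges of $Q$ given in the abstract, this saving is achieved (up to logarithms on nonpolyhedral sets). In the next section we collect the estimates to be used. Section 3 contains the lower bound. The regularizers are constructed in Sect. 4, the algorithm is described in Sect. 5, and its rates are proved in Sect. 6. The idea of keeping a quantized direction until an error threshold is reached is familiar from quantized-state simulation [6] and event-triggered control [14]. Derivative-free searches that tolerate small increases of a merit function appear in [8].

## 2 Notation and preliminary results

The letter $C$ denotes absolute constants. The objective in (2) is continuous and strongly concave in $x$, so $\omega$ and $f$ are continuous. Write $\omega_\gamma(\tau):=\mathrm{Proj}_P(\tau-F(\tau)/\gamma)-\tau$ for the direction belonging to $f_\gamma$. Then
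$$f\ge f_\gamma\ge\frac\gamma2\|\omega_\gamma\|^2,\qquad\|\omega_\gamma(\tau)-\omega_\gamma(\tau')\|\le\Big(1+\frac L\gamma\Big)\|\tau-\tau'\|. \tag{5}$$
The first part follows from (1) and [12, (53)]. The second holds because $\mathrm{Proj}_P$ and $I-\mathrm{Proj}_P$ are nonexpansive.

Along a sequence (3) with $t_k\in[0,1]$, we write $f_k,\pi_k,\omega_k$ for the values at $\tau_k$. By optimality in (2),
$$g_k:=-F(\tau_k)=p_k+\nu_k,$$
where $p_k\in\partial\psi(\omega_k)$ and $\nu_k$ is normal to $P$ at $\pi_k$. Put
$$r_k:=\langle\nu_k,\omega_k\rangle\ge0,\qquad u_k:=\langle g_k-g_{k+1},\omega_k\rangle\ge\lambda t_k\|\omega_k\|^2,$$
$$\ell_k:=\langle g_{k+1}-g_k,\omega_{k+1}-\omega_k\rangle,\qquad d_k:=\|\omega_{k+1}-\omega_k\|.$$
For $j<k$, put
$$D_{jk}:=\psi(\omega_j)-\psi(\omega_k)-\langle p_k,\omega_j-\omega_k\rangle,\qquad S_{jk}:=\sum_{l=j}^{k-1}\langle g_k-g_{l+1},\omega_{l+1}-\omega_l\rangle.$$

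**Lemma 1** *Let $j<k$. Then:*

(i) $f_{k+1}\le f_k-u_k-t_kr_k-\frac\mu2d_k^2+\ell_k$. *(This also holds for $k=0$.)*

(ii) $D_{jk}+\langle\nu_k,\omega_k-\omega_j\rangle=S_{jk}+f_k-f_j+\sum_{l=j}^{k-1}u_l$.

(iii) *If $\sum_{l<k}t_l\le1/2$, then*
$$|\langle\nu_k,\tau_k-\tau_j\rangle|\le r_k\qquad\text{and}\qquad\sum_{l<k}t_l\langle\nu_k,\pi_k-\pi_l\rangle\le2r_k.$$

*Proof* We have $f_k=\langle g_k,\omega_k\rangle-\psi(\omega_k)$. The strong convexity of $\psi$ gives
$$f_{k+1}\le f_k-u_k+\ell_k+\langle\nu_k,\omega_{k+1}-\omega_k\rangle-\frac\mu2d_k^2.$$
The inner product equals $\langle\nu_k,\pi_{k+1}-\pi_k\rangle-t_kr_k\le-t_kr_k$, which proves (i).

For (ii), direct expansion gives
$$f_k-f_j=\langle g_k-g_j,\omega_j\rangle+\langle\nu_k,\omega_k-\omega_j\rangle+D_{jk}.$$
Moreover,
$$-\langle g_k-g_j,\omega_j\rangle=\sum_{l=j}^{k-1}\big(u_l+\langle g_{l+1}-g_l,\omega_l-\omega_j\rangle\big)=\sum_{l=j}^{k-1}u_l+S_{jk}.$$

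In (iii), $\tau_k$ is a convex combination of $\tau_j,\pi_j,\dots,\pi_{k-1}$. The weight of $\tau_j$ is at least $1/2$, and that of $\pi_l$ is at least $t_l/2$. The affine function $\langle\nu_k,\pi_k-\cdot\,\rangle$ is nonnegative on $P$ and equals $r_k$ at $\tau_k$. Its value at $\tau_j$ therefore lies in $[0,2r_k]$, which is the first inequality. Taking $j=0$ gives the second. □

The next lemma, proved by Minty's usual perturbation device, replaces differentiability of $F$.

**Lemma 2** *Let $F\in\mathcal M(\lambda,L)$, $x,x'\in R^n$, $\alpha\in[0,1]$ and $z=(1-\alpha)x+\alpha x'$. Then*
$$\|F(z)-(1-\alpha)F(x)-\alpha F(x')\|^2\le L\langle F(x')-F(x),x'-x\rangle.$$

*Proof* Let $e$ be the vector on the left and $\rho$ the inner product on the right. Add the monotonicity inequalities for the pairs $(z+y,x)$ and $(z+y,x')$, with weights $1-\alpha$ and $\alpha$. This gives
$$0\le\langle F(z+y)-F(z)+e,y\rangle+\alpha(1-\alpha)\rho\le L\|y\|^2+\langle e,y\rangle+\rho/4.$$
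Now take $y=-e/(2L)$. □

## 3 A lower bound

We use the standard rotation example, and add a cross term to $f$ that cancels the dependence on the step size.

**Theorem 1** *Let $P$ have positive even dimension. There exists $F\in\mathcal M(\lambda,L)$ such that, for every regularizer of distortion at most $Q\le\kappa^2/16$, the sequence (3) satisfies*
$$f(\tau_k)\ge\frac13\exp\Big(-\frac{2Qk}{\kappa^2}\Big)f(\tau_0) \tag{6}$$
*in each of the following cases:*

(i) *$P$ is an affine subspace, $k$ and $\tau_0\in P$ are arbitrary, and the step sizes are arbitrary real numbers.*

(ii) *$k\le k_0$, the step sizes lie in $[0,1]$, and $\tau_0$ lies in a neighborhood of $x^*$ in $P$ that depends on $k_0$ and $\psi$ but not on the step sizes.*

*Proof* Translate so that $0$ is in the relative interior of $P$, and let $Y$ be the span of $P$. Choose a skew-symmetric $J$ that maps $Y$ isometrically onto itself and vanishes on $Y^\perp$. Set $F:=\lambda I+\sqrt{L^2-\lambda^2}\,J$, so that $x^*=0$.

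Suppose first that $P=Y$. Since $\|F(\tau)\|=L\|\tau\|$ on $Y$, (1) and the strong concavity in (2) give
$$f_k\ge\frac{L^2}{2\gamma}\|\tau_k\|^2,\qquad f_k\ge\frac\mu2\|\omega_k\|^2. \tag{7}$$
Define $H_k:=f_k+\lambda\langle\tau_k,\omega_k\rangle$. By (7),
$$|H_k-f_k|\le\frac{2\sqrt Q}\kappa f_k\le\frac12f_k. \tag{8}$$
The function $\langle g_{k+1},\cdot\rangle-\psi$ is $\mu$-strongly concave and is maximized over $Y$ at $\omega_{k+1}$. Comparing with its value at $\omega_k$, and using the skew-symmetry of $J$, we obtain
$$f_{k+1}\ge f_k-\lambda t_k\|\omega_k\|^2+\frac\mu2d_k^2.$$
On the other hand,
$$\langle\tau_{k+1},\omega_{k+1}\rangle-\langle\tau_k,\omega_k\rangle=t_k\|\omega_k\|^2+\langle\tau_{k+1},\omega_{k+1}-\omega_k\rangle.$$
Hence, by (7) and (8),
$$H_{k+1}-H_k\ge\frac\mu2d_k^2-\lambda\|\tau_{k+1}\|d_k\ge-\frac{\lambda^2\|\tau_{k+1}\|^2}{2\mu}\ge-\frac{2Q}{\kappa^2}H_{k+1}.$$
Thus $H_k\ge e^{-2Qk/\kappa^2}H_0$, and (8) yields (6).

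For (ii), note that the direction computed over $Y$ satisfies $\|\omega(\tau)\|\le L\|\tau\|/\mu$. For $k\le k_0$, the points $\tau_k$ and $\pi_k$ computed over $Y$ therefore have norm at most $(1+L/\mu)^{k_0+1}\|\tau_0\|$. If $\tau_0$ is small enough they lie in $P$, so they coincide with the points computed over $P$. □

*Remark 1* With $Q=1$, Theorem 1 applies to the algorithm of [12], for all values of its parameters. Note also that only the restriction of $\psi$ to $Y$ was used. For $n\ge3$, every positive definite quadratic form is a multiple of $\|\cdot\|^2$ on some plane. Hence no quadratic regularizer improves the order $\kappa^2$ on all planes of $R^n$ at once.

## 4 Piecewise quadratic regularizers

Let $Z\subset R^n$ be closed with $0\in Z$. Denote by $d_Z(w)$ the distance from $w$ to $Z$, and by $Z(w)$ the set of nearest points. For $\gamma=Q\mu$, define
$$\psi_Z(w):=\frac\gamma2\|w\|^2-\frac{\gamma-\mu}2d_Z(w)^2=\frac\mu2\|w\|^2+(\gamma-\mu)\max_{z\in Z}\Big\{\langle z,w\rangle-\frac12\|z\|^2\Big\}. \tag{9}$$
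The max-function here is Asplund's [2]. Clearly $\psi_Z$ is a regularizer of distortion at most $Q$.

**Lemma 3** *Let $\psi=\psi_Z$, $p\in\partial\psi(w)$ and $D:=\psi(w')-\psi(w)-\langle p,w'-w\rangle$. Then:*

(i) $\|p-\gamma w\|\le\gamma d_Z(w)$ *and* $\langle p,w\rangle-\psi(w)\le2\gamma\|w\|^2$.

(ii) *If $Z(w')=Z(w)$, then $D=\frac\mu2\|w'-w\|^2$.*

(iii) *If $d_Z(w),d_Z(w')\le s$, then $D\ge\frac\gamma4\|w'-w\|^2-\frac32\gamma s^2$.*

(iv) $\|\omega(\tau)-\omega_\gamma(\tau)\|\le d_Z(\omega(\tau))$ *for every $\tau\in P$.*

*Proof* By (9), $p$ is a convex combination of the vectors $\mu w+(\gamma-\mu)z$ with $z\in Z(w)$. Each such $z$ satisfies $\|z-w\|=d_Z(w)$ and $\|z\|\le2\|w\|$, which gives (i). In (ii), each such $z$ attains the maximum in (9) at both $w$ and $w'$, and the formula follows. In (iii), (9) and (i) give
$$D\ge\frac\gamma2\|w'-w\|^2-\gamma s\|w'-w\|-\frac\gamma2s^2,$$
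which implies the claim. For (iv), write $-F(\tau)=p+\nu$ as in Sect. 2. Then $\pi(\tau)$ is the projection onto $P$ of
$$\pi(\tau)+\nu/\gamma=\tau-F(\tau)/\gamma+(\omega(\tau)-p/\gamma),$$
and we apply (i). □

For $0<\delta<1$ we use the following grid, whose mesh is proportional to the distance from the origin:
$$Z_\delta:=\bigcup_{j\in\mathbb Z}\big\{z\in2^j\delta n^{-1/2}\,\mathbb Z^n:\ \|z\|\le2^{j+1}\big\}.$$

**Lemma 4** *Let $Z=Z_\delta$. Then $d_Z(w)\le\delta\|w\|$ for all $w$. Moreover, for each $B\ge1$ there is an integer $N(n,B)$ such that, if $\delta\le1/(8B)$ and $w\ne0$, then $Z(\cdot)$ takes at most $N(n,B)$ values on the ball with center $w$ and radius $B\delta\|w\|$.*

*Proof* If $2^{j-1}<\|w\|\le2^j$, rounding $w$ to the $j$th lattice gives a point of $Z$ within $2^{j-1}\delta$ of $w$. This proves the first claim.

Every point of $Z$ that is nearest to a point of the ball lies within $3B\delta\|w\|$ of $w$, and so has norm greater than $\|w\|/2$. It therefore belongs to the $i$th lattice, where $2^i\le\|w\|/2<2^{i+1}$. The mesh of this lattice exceeds $\delta\|w\|/(4\sqrt n)$. Hence all the sets in question are subsets of one set with at most $(1+24B\sqrt n)^n$ elements. □

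## 5 A descent method

From now on $\psi=\psi_Z$. Dividing $F$ and $\psi$ by $\lambda$, we assume that $\lambda=1$ and $L=\kappa$. The parameters are $\gamma\ge1/2$, $T\in(0,1/2]$ and a positive integer $M$. We put
$$\sigma:=\frac T{2\gamma},\qquad\eta:=\frac\sigma{2M},$$
and require $\sigma\le1/8$.

**Algorithm**

*Step 1.* Choose $\tau_0\in P$ and put $k=0$.

*Step 2.* Stop if $f(\tau_k)=0$. Otherwise define
$$\ell(t):=\langle F(\tau_k)-F(\tau_k+t\omega_k),\ \omega(\tau_k+t\omega_k)-\omega_k\rangle.$$

*Step 3.* If $\ell(T)\le\eta f_k$, take $t_k=T$. Otherwise take any $t_k\in(0,T)$ with $\eta f_k/2\le\ell(t_k)\le\eta f_k$.

*Step 4.* Put $\tau_{k+1}=\tau_k+t_k\omega_k$, increase $k$ by one and go to Step 2.

Step 3 is well defined because $\ell$ is continuous and $\ell(0)=0$. Lemma 3 (i) gives
$$f_k\le r_k+2\gamma\|\omega_k\|^2. \tag{10}$$
Hence $u_k+t_kr_k\ge t_kf_k/(2\gamma)$, and by Lemma 1 (i),
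$$f_{k+1}\le\Big(1+\eta-\frac{t_k}{2\gamma}\Big)f_k. \tag{11}$$

Consider a block of $M$ consecutive steps, renumbered so that it runs from $\tau_0$ to $\tau_M$. We call the block *slow* if $f_M>e^{-\sigma/2}f_0$. If a run has no slow block, then (11) shows that it satisfies
$$f(\tau_k)\le2e^{-\eta k}f(\tau_0)\quad\text{for all }k. \tag{12}$$
So it suffices to exclude slow blocks. The next lemma shows that in such a block $g_k$ moves almost along a line, while $\omega_k$ changes appreciably at every step.

**Lemma 5** *For a slow block, put*
$$a:=\sqrt{f_0/\gamma},\qquad E:=\sigma f_0=\frac{Ta^2}2,\qquad\theta_k:=\sum_{l<k}t_l,\qquad V:=\sum_{l<M}d_l,$$
$$v:=\frac{g_M-g_0}{\theta_M},\qquad\xi_k:=g_k-g_0-\theta_kv,\qquad\xi:=\max_{k\le M}\|\xi_k\|.$$
*Then, for $j,k\le M$ and $l<M$:*

(i) $\theta_M<T$, $\ f_k\ge\frac78f_0$, $\ |f_k-f_j|\le2E$ *and* $\|\omega_\gamma(\tau_k)\|\le\frac32a$.

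(ii) $\ell_l\ge E/(8M)$ *and* $\sum_{i<M}\big(u_i+t_ir_i+\frac\mu2d_i^2\big)\le2E$.

(iii) $\xi\le2T\sqrt\kappa\,a+3\kappa TV$.

(iv) *If $2\xi d_l\le E/(16M)$, then $t_l\langle v,\omega_{l+1}-\omega_l\rangle\ge E/(16M)$.*

*Proof* By (11), $f_M\le\exp(\sigma/2-\theta_M/(2\gamma))f_0$, so $\theta_M<T$. Applying (11) before and after the index $k$ gives $e^{-\sigma}f_0\le f_k\le e^{\sigma/2}f_0$. Together with (5), this proves (i).

No step equals $T$, so $\ell_l\ge\eta f_l/2\ge E/(8M)$. By Lemma 1 (i), the sum in (ii) is at most $f_0-f_M+\eta\sum_{i<M}f_i\le2E$.

For (iii), let $\bar\omega:=(\tau_M-\tau_0)/\theta_M$. This is an average of the $\omega_l$, so $\|\tau_k-\tau_0-\theta_k\bar\omega\|\le TV$. Lemma 2 now gives
$$\xi\le\sqrt{\kappa\rho}+\kappa TV,\qquad\text{where }\rho:=\langle g_0-g_M,\tau_M-\tau_0\rangle.$$
Since $g_{l+1}-g_l=t_lv+\xi_{l+1}-\xi_l$ and $\xi_0=\xi_M=0$, summation by parts yields
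$$\sum_{l<M}u_l=\frac\rho{\theta_M}+\sum_{l=1}^{M-1}\langle\xi_l,\omega_l-\omega_{l-1}\rangle.$$
Thus $\rho\le T(2E+\xi V)$, and
$$\sqrt{\kappa\rho}\le T\sqrt\kappa\,a+\sqrt{\kappa TV\xi}\le T\sqrt\kappa\,a+\frac\xi2+\frac{\kappa TV}2.$$
This proves (iii). Finally, $t_l\langle v,\omega_{l+1}-\omega_l\rangle\ge\ell_l-2\xi d_l$, so (iv) follows from (ii). □

## 6 Rates of convergence

**Theorem 2** *For all $n,m$ there exists $c_{n,m}>0$ with the following property. Let $1\le Q\le\sqrt\kappa$. There are a regularizer of distortion at most $Q$ and parameters for the Algorithm such that*
$$f(\tau_k)\le2\exp\Big(-\frac{c_{n,m}Qk}{\kappa^2}\Big)f(\tau_0)$$
*for every $F\in\mathcal M(\lambda,L)$, every polyhedron $P\subset R^n$ defined by at most $m$ linear inequalities, and every $\tau_0\in P$.*

*Proof* With a small absolute constant $c>0$, take
$$\gamma=\frac12,\qquad M=2^mN(n,3),\qquad\delta=\frac{cQ}{M\kappa},\qquad T=\frac\delta{6\kappa},\qquad Z=Z_\delta.$$
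Then $\eta=cQ/(12M^2\kappa^2)$. In view of (12), we suppose that there is a slow block and derive a contradiction.

Let $w:=\omega_\gamma(\tau_0)$ and $b:=\|w\|$. Since $\tau_0\ne x^*$, we have $0<b\le3a/2$. We claim that
$$\|\omega_k\|\le2b\quad\text{and}\quad\|\omega_k-w\|\le3\delta b\qquad(0\le k\le M). \tag{13}$$
Indeed, if this holds for the indices below $k$, then $\|\tau_k-\tau_0\|\le2bT$. By (5), $\|\omega_\gamma(\tau_k)-w\|\le\delta b$. Lemmas 3 (iv) and 4 then give $\|\omega_k-w\|\le\delta b+\delta\|\omega_k\|$, and (13) follows for $k$.

Consequently $\|\omega_k-\omega_j\|\le9\delta a$ for all $j,k\le M$, and $V\le9M\delta a$. As $\kappa M\delta\le c\sqrt\kappa$, Lemma 5 (iii) gives $\xi\le3T\sqrt\kappa\,a$. For small $c$ we obtain
$$2\xi\|\omega_k-\omega_j\|\le108\,c\,\frac EM\le\frac E{32M}.$$
Hence Lemma 5 (iv) applies at every step. In particular $\langle v,\omega_l\rangle$ increases with $l$, and for all $j<k$,
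$$\langle g_k-g_j,\omega_k-\omega_j\rangle\ge(\theta_k-\theta_j)\langle v,\omega_k-\omega_j\rangle-\frac E{32M}\ge\frac E{32M}. \tag{14}$$

By (13), Lemma 4 and the choice of $M$, there exist $j<k\le M$ such that $Z(\omega_j)=Z(\omega_k)$ and the same inequalities of $P$ are active at $\pi_j$ and $\pi_k$. Then $\nu_j$ and $\nu_k$ are orthogonal to $\pi_k-\pi_j$. Using Lemma 3 (ii) in both directions, we get
$$\langle g_k-g_j,\omega_k-\omega_j\rangle=\mu\|\omega_k-\omega_j\|^2-\langle\nu_k-\nu_j,\tau_k-\tau_j\rangle.$$
By Lemma 3 (i), $\|\nu_k-\nu_j\|\le\|g_k-g_j\|+\|p_k-p_j\|\le C\delta a$. The right-hand side above is therefore at most
$$C\Big(\frac{\delta^2}Q+\delta T\Big)a^2\le Cc\,\frac EM.$$
For small $c$ this contradicts (14). □

On a curved set, $\omega$ can change at every step while $Z(\omega)$ stays fixed. We deal with this by taking $\gamma$ large, so that the step sizes $t_k$ become larger. The curvature of $P$ then forces the terms $t_kr_k$ in Lemma 1 (i) to be large.

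**Theorem 3** *For each $n$ there exists $c_n>0$ with the following property. Let $1\le Q\le\kappa^{1/9}$. There are a regularizer of distortion at most $Q$ and parameters for the Algorithm such that*
$$f(\tau_k)\le2\exp\Big(-\frac{c_nQk}{\kappa^2\log^4(4Q)}\Big)f(\tau_0)$$
*for every $F\in\mathcal M(\lambda,L)$, every closed convex set $P\subset R^n$, and every $\tau_0\in P$.*

*Proof* Let $N_0:=N(n,12)$, and let $K_0$ be a large constant depending only on $n$. Replacing $L$ by $K_0^2L$ changes only $c_n$, so we may assume that $\kappa\ge K_0^2Q^9$. Put
$$\Lambda=\log_2(4Q),\qquad K=K_0\Lambda^2,\qquad M=\lceil KQ^2\rceil,\qquad W=\frac{MQ}K\in[Q^3,2Q^3],$$
and take
$$\gamma=\frac{K\kappa^2}W,\qquad\delta=\sqrt{W/\gamma},\qquad T=\frac12,\qquad Z=Z_\delta.$$
For large $K_0$ we have $\gamma\ge2$, $\delta\le1/96$ and
$$W\sqrt M\le C\sqrt{K_0}\,Q^{9/2}\le\frac{\sqrt\kappa}{256}. \tag{15}$$
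Since $\eta=Q/(8K^2\kappa^2)$, it again suffices to exclude slow blocks.

Suppose that a block is slow. Then $E=a^2/4$, and $\|\omega_k\|\le2a$ by Lemmas 3 (iv), 4 and 5 (i). Lemma 5 (ii) gives
$$\sum_{l<M}d_l^2\le\frac{a^2}\mu=\frac{W^2a^2}{M\kappa^2},\qquad\text{and so}\qquad V\le\frac{Wa}\kappa. \tag{16}$$
By (15), (16) and Lemma 5 (iii), we have $\xi\le2\sqrt\kappa\,a$, $\ 2\xi d_l\le a^2/(64M)$ and $2\xi V\le a^2$. Insert
$$g_k-g_{l+1}=(\theta_k-\theta_{l+1})v+\xi_k-\xi_{l+1}$$
in the definition of $S_{jk}$ and apply Lemma 5 (iv). This gives the first inequality in
$$\frac{a^2}{64M}\sum_{j\le l<l'<k}\frac{t_{l'}}{t_l}-a^2\ \le\ S_{jk}\ \le\ Wa^2. \tag{17}$$
The second follows from $\|g_k-g_{l+1}\|\le\kappa a$ and (16).

Call an index $k<M$ *good* if
$$d_k\le\frac{2Wa}{M\kappa}\qquad\text{and}\qquad t_kr_k\le\frac{2a^2}M.$$
By (16) and Lemma 5 (ii), each condition fails for at most $M/4$ indices. So at least $M/2$ indices are good. Since $a^2/(32M)\le\ell_k\le2\kappa at_kd_k$, a good index satisfies
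$$t_k\ge\frac1{128W},\qquad r_k\le\frac{256Wa^2}M\le Qa^2. \tag{18}$$
Lemma 1 (ii), (iii) and Lemma 5 (i), (ii) now give, for good $k$ and all $j<k$,
$$\big|D_{jk}+\langle\nu_k,\pi_k-\pi_j\rangle-S_{jk}\big|\le4E+r_k\le2Qa^2. \tag{19}$$

We first use (19) to localize the directions. Its inner product is nonnegative, so (17) gives $D_{jk}\le3Wa^2=3\gamma\delta^2a^2$. By Lemma 3 (iii) with $s=2\delta a$,
$$\|\omega_j-\omega_k\|\le6\delta a\qquad(k\text{ good},\ j<k). \tag{20}$$
For good $k$ we also have $f_k-r_k\ge(7/8-\delta^2)\gamma a^2$, so $\|\omega_k\|\ge a/2$ by (10). Apply Lemma 4 with $B=12$ at the last good index. It shows that $Z(\omega_j)$ takes at most $N_0$ values on the good indices.

By (18), the good step sizes lie in at most $4\Lambda$ intervals of the form $[t,2t]$. Hence there is a set $I$ of at least $M/(8N_0\Lambda)$ good indices on which $Z(\omega_j)$ is constant and any two step sizes differ by a factor of at most $2$. Let $N:=\lfloor M/(24N_0\Lambda)\rfloor$. For large $K_0$,
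$$|I|\ge2N+1,\qquad N>512Q^2,\qquad\frac{N^2}{512M}\ge40Q^2. \tag{21}$$

Let $k:=\max I$, and let $j$ be one of the first $N$ elements of $I$. At least $N$ elements of $I$ lie in $[j,k)$. The sum in (17) is therefore at least $N(N-1)/4\ge N^2/8$, and $S_{jk}\ge39Q^2a^2$. On the other hand, Lemma 3 (ii) and (20) give
$$D_{jk}\le18\mu\delta^2a^2=\frac{18Wa^2}Q\le36Q^2a^2.$$
By (19), $\langle\nu_k,\pi_k-\pi_j\rangle\ge Q^2a^2$ for each of these $N$ indices $j$. All terms of the sum in Lemma 1 (iii) are nonnegative, so (18) and (21) yield
$$2r_k\ge\frac{NQ^2a^2}{128W}\ge\frac{Na^2}{256Q}>2Qa^2.$$
This contradicts (18). □

Theorems 1–3 combine as follows. By (4), the upper bounds also control $\|\tau_k-x^*\|$.

**Corollary 1** *Let $P\subset R^n$ have positive even dimension, and let $\kappa\ge7$ and $0<\varepsilon\le1/9$. Consider the number of steps (3) needed to reach $f(\tau_k)\le\varepsilon f(\tau_0)$, in the worst case over $F\in\mathcal M(\lambda,L)$ and $\tau_0\in P$. Let $k^*$ be its minimum over all regularizers of distortion at most $Q$ and all rules for choosing $t_k\in[0,1]$.*

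(i) *If $P$ is a polyhedron defined by $m$ inequalities and $Q\le\kappa^{1/2}$, then*
$$\frac{\kappa^2}{4Q}\log\frac1\varepsilon\le k^*\le C_{n,m}\frac{\kappa^2}Q\log\frac1\varepsilon.$$

(ii) *For arbitrary $P$ and $Q\le\kappa^{1/9}$, the same holds with $C_n\log^4(4Q)$ in place of $C_{n,m}$.*

*Here $C_{n,m}$ and $C_n$ depend only on their subscripts. The upper bounds need no assumption on the dimension of $P$.*

The constants obtained from Lemma 4 are very large. On boxes, and thus for complementarity problems, they become polynomial if the regularizer may be rescaled each time the gap falls by a fixed factor.

**Theorem 4** *Let $P$ be a product of closed intervals, $F\in\mathcal M(\lambda,L)$, $1\le Q\le\sqrt\kappa$ and $\gamma=\lambda/2$. Let $\bar\tau\in P\setminus\{x^*\}$. There are a separable regularizer of distortion at most $Q$ and parameters, depending only on $n,\lambda,L,Q$ and $f_\gamma(\bar\tau)$, with which the Algorithm started at $\bar\tau$ reaches $f_\gamma(\tau_k)\le f_\gamma(\bar\tau)/4$ within $Cn^3\kappa^2/Q$ steps.*

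*Proof* Recall that $\lambda=1$. Put $\bar a:=\sqrt{f_\gamma(\bar\tau)/\gamma}$. With a small absolute constant $c>0$, take
$$M=10n,\qquad\delta=\frac{cQ}{n^2\kappa},\qquad T=\frac\delta{6\kappa},\qquad h=\frac{2\delta\bar a}{\sqrt n},\qquad Z=h\mathbb Z^n.$$
Then $d_Z\le\delta\bar a$, so $f(\bar\tau)\le2\gamma\bar a^2$. Also $f_\gamma\le f$ and $\eta=cQ/(120n^3\kappa^2)$. It therefore suffices to exclude slow blocks with $\bar a/2\le a\le2\bar a$.

In such a block, (5) and Lemmas 3 (iv) and 5 (i) give $\|\omega_k\|\le2a$ and $d_k\le5\delta a$. Hence $\xi\le3T\sqrt\kappa\,a$ by Lemma 5 (iii).

We denote coordinates by superscripts. By (9), $\omega_k^i$ is the projection of $q(g_k^i)$ onto the $i$th factor of $P-\tau_k$, where $q:R\to R$ is continuous and $|q(y)-y/\gamma|\le h/2$. The function $q$ is constant between consecutive *ramps*, by which we mean the intervals of length $\mu h$ centered at the points of $\gamma h\mathbb Z$. It follows that
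$$\ell_k\le\sum_i|g^i_{k+1}-g^i_k|\,|q(g^i_{k+1})-q(g^i_k)|+4\kappa T^2a^2. \tag{22}$$
We have $\sum_{i,k}|g^i_{k+1}-g^i_k|\le2\sqrt n\,\kappa Ta\le n\gamma h$. So there are at most $3n$ pairs consisting of a coordinate $i$ and a ramp that meets the convex hull of $g^i_0,\dots,g^i_M$.

Let $X:=\mu h+2\xi$. Call step $k$ *exceptional* for such a pair if $|v^i|t_k\ge X$ and the segment $[g^i_k,g^i_{k+1}]$ meets the ramp. In that case the segment $g_0^i+[\theta_k,\theta_{k+1}]v^i$ has length at least $X$ and meets the $\xi$-neighborhood of the ramp, which has length $X$. These segments do not overlap, so each pair has at most three exceptional steps.

Since $M>9n$, some step $k$ is exceptional for no pair. In that step, every nonzero term of the sum in (22) has $|g^i_{k+1}-g^i_k|\le2X$. Therefore
$$\ell_k\le2nX(h+4X)+4\kappa T^2a^2\le C\Big(\frac{\delta^2}Q+\sqrt{n\kappa}\,\delta T+n\kappa T^2\Big)a^2\le Cc\,\frac EM.$$
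For small $c$ this contradicts Lemma 5 (ii). □

*Remark 2* In Theorems 2–4, Step 3 can be carried out by bisection with $O(\log(\kappa/\eta))$ evaluations of $F$ and $\omega$. To see this, let $a^2=f_k/\gamma$. On the search segment, $\|\omega\|\le Ca$ by (5) and Lemma 3 (iv). For the differences between two points of that segment, the monotonicity of the normal cone and Lemma 3 (i) give
$$\mu\|\Delta\omega\|^2\le\langle\Delta g,\Delta\omega\rangle+\langle\Delta g-\Delta p,\Delta\tau\rangle\le C(\kappa+\gamma)a^2|\Delta t|.$$
Thus $|\Delta\ell|\le C\kappa^2f_k|\Delta t|^{1/2}$. Until bisection stops, the values of $\ell$ at the ends of its interval differ by at least $\eta f_k/2$. The interval therefore has length at least $(\eta/(C\kappa^2))^2$, which proves the claim.

*Remark 3* These results concern the scheme (3). Outside it, extrapolation methods need only $O(\kappa\log(1/\varepsilon))$ steps [11], and cutting plane methods are available in small dimension [10]. Unlike the algorithm of [12], ours uses a global Lipschitz modulus, and its analysis uses $F$ outside $P$ (in Lemma 2). It also allows $f$ to grow by the factor $1+\eta$ in a single step, although $f$ decreases over every block. We do not know whether Theorem 1 is sharp beyond the ranges of $Q$ in Corollary 1.
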